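# REGRESSION QUANTILES WITH MANY LONG RANGE DEPENDENT GAUSSIAN REGRESSORS: A CRITICAL DIMENSION AND THE RETURN OF ROOT-$n$ NORMALITY

Claude

*Autonomous unpublished manuscript*

This paper studies the slopes of regression quantiles in a linear model with $n$ observations and $p$ regressors. The regressors are independent copies of a stationary Gaussian series with a spectral pole $|\omega|^{-s}$, and they are independent of the errors. For Gaussian subordinated errors whose quantile scores have correlations of order $k^{-\vartheta}$ with $\vartheta<s$, and under regularity conditions, we linearize the estimator for every $p=o(n)$. The representation shows that the regressors prewhiten the scores. If $p=O(n^{1-s})$, each slope converges more slowly than $n^{-1/2}$ and is not asymptotically normal. Above this critical dimension it is asymptotically normal with an explicit variance, and its rate improves as regressors are added. If $p/n$ has a limit in $(0,1)$, each slope is root-$n$ consistent and asymptotically normal for all stationary ergodic integrable errors without ties, whatever their memory.

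## 1. INTRODUCTION

Koenker and Bassett (1978) introduced regression quantiles and proved their root-$n$ normality under independent errors. Under long range dependent (L.R.D.) errors, both the rate and the normality can be lost. Koul and Mukherjee (1994) established this for nonrandom designs. Mukherjee (2000, Remarks 4.3 and 4.4) observed that with random designs the rate of the slopes depends on the memory of the regressors as well.

The difficult case arises when regressors and errors both have strong memory. Least squares slopes then converge slowly to nonnormal limits (see Guo and Koul, 2008). Robinson and Hidalgo (1997) recovered root-$n$ normality by downweighting the low frequencies. In all of this work the number $p$ of regressors is fixed.

A separate literature lets $p$ grow with $n$. For independent observations and $p$ proportional to $n$, the exact error of robust regression was found by El Karoui, Bean, Bickel, Lim, and Yu (2013), Donoho and Montanari (2016), and Thrampoulidis, Abbasi, and Hassibi (2018). Dependent observations have been treated for ridge regression by Atanasov, Zavatone-Veth, and Pehlevan (2024) and Moniri and Hassani (2024). Esmaili Mallory, Huang, and Austern (2025) treated logistic regression under weak dependence. These results cover neither the quantile loss under long range dependence nor the passage from fixed $p$ to proportional $p$ under it.

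We describe this passage for Gaussian regressors with a common spectral density of order $|\omega|^{-s}$ at the origin. Let the quantile scores of the errors have correlations of order $k^{-\vartheta}$, with $\vartheta<s$. Under the assumptions of Section 3, a single slope behaves as follows.

| Number of regressors | Order of the error | Limit law |
|---|---|---|
| $p=O(n^{1-s})$ | $n^{-1/2}\,n^{(s-\vartheta)/2}$ | never normal |
| $n^{1-s}\ll p\ll n$ | $n^{-1/2}\,(n/p)^{(s-\vartheta)/(2s)}$ | normal |
| $p/n\to\kappa_0\in(0,1)$, integrable errors | $n^{-1/2}$ | normal |

Thus the anomalies of the fixed-$p$ theory persist exactly up to dimension $n^{1-s}$. Beyond it, adding regressors makes each slope more accurate by an order of magnitude, even when the added regressors are pure noise.

The explanation is a linearization in which the usual score vector is multiplied by $(I+(p/n)\Sigma_c)^{-1}$, where $\Sigma_c$ is the autocovariance matrix of a demeaned regressor. This factor removes the low frequencies that cause the trouble. A similar resolvent describes random least squares projections (Dereziński, Liang, Liao, and Mahoney, 2020). Phillips (2014) used irrelevant deterministic instruments to improve cointegrating regressions. Here the filtering is done by the unmodified regression quantile.

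The uniform linearity argument used for fixed $p$ is not available. Above the critical dimension, the span of the regressors contains vectors concentrated on a vanishing fraction of the sample. We use instead a one-sided quadratic bound and a stopping-time partition. For proportional $p$, a Gaussian comparison theorem leads to a variational problem over stationary processes, and the main task is to prove that it determines the error uniquely.

Section 2 defines the estimator and Section 3 states the assumptions. The main results are in Section 4 and examples are in Section 5. The Appendix proves the linearization and variational results.

## 2. REGRESSION QUANTILES AND RANK SCORES

Consider the model
$$Y_i=\beta_0+X_i'\beta+\epsilon_i,\qquad 1\le i\le n, \tag{2.1}$$
where $\beta\in\mathbb R^p$ and $1\le p=p_n<n-1$. Let $X$ be the $n\times p$ matrix with rows $X_i'$. Fix $\alpha\in(0,1)$ and put $\rho_\alpha(u)=u\{\alpha-I(u\le0)\}$. We write $\hat\beta_n(\alpha)$ for the slope part of the minimizer of
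$$\sum_{i=1}^n\rho_\alpha(Y_i-b_0-X_i'b). \tag{2.2}$$
If there are several minimizers, we take their centroid.

Let $\mathcal A_n=\{a\in[\alpha-1,\alpha]^n:\mathbf 1'a=0\}$. By linear programming duality, $\hat\beta_n(\alpha)-\beta$ minimizes over $b$ the convex function
$$\min_{b_0}\sum_i\rho_\alpha(\epsilon_i-b_0-X_i'b)=\max_{a\in\mathcal A_n}a'(\epsilon-Xb). \tag{2.3}$$
The dual solution is the centered vector of regression rank scores of Gutenbrunner and Jurečková (1992).

Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is an operator or $L^2$ norm. Constants $c,C>0$ may change from line to line.

## 3. LONG RANGE DEPENDENCE, DISTRIBUTIONAL ASSUMPTIONS, AND HERMITE RANK

The following design assumption is always in force.

**(X)** The columns of $X$ are independent of each other and of the errors. Each is distributed as $(x_1,\dots,x_n)'$, where $\{x_i\}$ is a stationary standard Gaussian sequence with $Ex_0x_k=(2\pi)^{-1}\int_{-\pi}^{\pi}e^{ik\omega}f(\omega)\,d\omega$. The even function $f$ is continuous and positive on $[-\pi,\pi]\setminus\{0\}$, and $f(\omega)\sim c_f|\omega|^{-s}$ as $\omega\to0$, with $c_f>0$ and $0<s<1$.

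Let $\Sigma$ be the covariance matrix of a column. If instead $EX_iX_j'=\Sigma_{ij}V$ for a positive definite $V$, equivariance shows that all results below apply to $V^{1/2}\{\hat\beta_n(\alpha)-\beta\}$.

Let $F$ be the error distribution function and $u_\alpha=F^{-1}(\alpha)$. For $p=o(n)$ we assume the following.

**(M.1)** $\epsilon_i=G(\eta_i)$, where $\{\eta_i\}$ is a stationary standard Gaussian sequence. Its spectral density is bounded away from zero, and its correlations satisfy $\rho(k)\sim c_\rho k^{-\theta}$, with $c_\rho>0$ and $0<\theta<1$.

**(M.2)** $F$ is continuous. For some open interval $U\ni u_\alpha$, the set $G^{-1}(U)$ is a finite union of disjoint open intervals, each mapped onto $U$ by $G$ as a $C^1$ diffeomorphism.

Then $q:=F'(u_\alpha)>0$. With $H_k$ the Hermite polynomials, put $J_k(u)=E[I(G(\eta_0)\le u)H_k(\eta_0)]$. The Hermite rank $m$ is the least $k\ge1$ for which $J_k\not\equiv0$ (Dehling and Taqqu, 1989).

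**(M.3)** $J_m(u_\alpha)\ne0$ and $\vartheta:=m\theta<s$.

For proportional $p$, these three assumptions are replaced by the following one.

**(E)** $\{\epsilon_i\}$ is stationary and ergodic, $E|\epsilon_0|<\infty$, and $P(\epsilon_0=\epsilon_k)=0$ for all $k\ge1$.

By recurrence, (E) implies that $F$ is continuous. Integrable errors satisfying (M.1) and (M.2) satisfy (E).

## 4. ASYMPTOTIC DISTRIBUTIONS OF THE SLOPES

Let $\Pi=I-\mathbf 1\mathbf 1'/n$, $\Sigma_c=\Pi\Sigma\Pi$, and $\psi_i=\alpha-I(\epsilon_i\le u_\alpha)$. Put
$$\kappa=p/n,\qquad \ell=\min(n,\kappa^{-1/s}),\qquad r^2=\kappa\,\ell^{\,s-\vartheta}. \tag{4.1}$$
For $v\in\mathbb R^n$, define
$$a_*(v)=(I+\kappa\Sigma_c)^{-1}\Pi v,\qquad \|v\|_\kappa^2=\min_{\mathbf 1'a=0}\{|\Pi v-a|^2+\kappa a'\Sigma a\}. \tag{4.2}$$
The minimum is attained at $a_*(v)$, and $\|\cdot\|_\kappa$ is a seminorm that vanishes on constants. If $v$ is independent of $X$, then
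$$E\{|n^{-1}X'a_*(v)|^2\mid v\}=n^{-1}\kappa\, a_*(v)'\Sigma a_*(v)\le n^{-1}\|v\|_\kappa^2. \tag{4.3}$$
Below, $e_n\in\mathbb R^p$ is any nonrandom sequence of unit vectors.

**THEOREM 4.1.** *Assume (X), (M.1)–(M.3), and $p=o(n)$. Then*
$$\hat\beta_n(\alpha)-\beta=\frac1{nq}X'\Big(I+\frac pn\Sigma_c\Big)^{-1}\Pi\psi+\mathrm{Rem}_n, \tag{4.4}$$
*where $|\mathrm{Rem}_n|=o_p(r)$ and $e_n'\mathrm{Rem}_n=o_p(r/\sqrt p)$.*

**Proof.** The Appendix constructs a vector $y$, independent of $X$, with $\|y\|_\kappa=O_p(r\sqrt n)$ and $\|y-\psi\|_\kappa=o_p(r\sqrt n)$; see (A.6). Put $b_*=X'a_*(y)/(nq)$. By (4.3), $|b_*|=O_p(r)$, and $b_*$ is within $o_p(r)$ of the linear term in (4.4).

Fix $\lambda>0$. By Theorem A.1, uniformly on the sphere $|b-b_*|=\lambda r$, the function (2.3) exceeds its value at $b_*$ by at least $nq\lambda^2r^2/2-o_p(nr^2)$. By convexity, all its minimizers lie inside the sphere with probability tending to one. Hence $|\mathrm{Rem}_n|=o_p(r)$.

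For an orthogonal matrix $O$, the design $XO$ has the same law as $X$, and this substitution turns $\mathrm{Rem}_n$ into $O'\mathrm{Rem}_n$. So the remainder is spherically symmetric, which gives the last assertion. ∎

The same argument, used by El Karoui et al. (2013), shows that $\hat\beta_n(\alpha)-\beta$ is spherically symmetric under (X) alone.

Put $\nu=\vartheta/s\in(0,1)$ and
$$K_0=\frac{\pi\nu\,c_f^{\,\nu}}{s\,\Gamma(\vartheta)\cos(\pi\vartheta/2)\sin(\pi\nu)},\qquad \sigma_\alpha^2=\frac{J_m^2(u_\alpha)\,c_\rho^m}{m!\,q^2}\,K_0 .$$

**THEOREM 4.2.** *Assume (X) and (M.1)–(M.3).*

*(i) If $p=O(n^{1-s})$, then $n^{(1+\vartheta-s)/2}e_n'\{\hat\beta_n(\alpha)-\beta\}$ is tight. Every subsequential limit has the form $V^{1/2}N$, where $N$ is standard normal and $V$ is independent of $N$, almost surely positive, and unbounded. No such limit is normal.*

*(ii) If $p/n^{1-s}\to\infty$ and $p/n\to0$, then*
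$$n^{1/2}(p/n)^{(1-\nu)/2}\,e_n'\{\hat\beta_n(\alpha)-\beta\}\Rightarrow N(0,\sigma_\alpha^2),$$
*and $(n/p)^{\nu}|\hat\beta_n(\alpha)-\beta|^2\to\sigma_\alpha^2$ in probability.*

**Proof.** Let $V_n=\kappa\,a_*(\psi)'\Sigma a_*(\psi)/(nr^2)$, which is $O_p(1)$ by Lemma A.2(i). Given the errors, the linear term in (4.4) is exactly $N\{0,V_nr^2(pq^2)^{-1}I_p\}$. It remains to study $V_n$.

For (ii), the sequence $\psi_i+J_m(u_\alpha)H_m(\eta_i)/m!$ has covariances bounded by $|\rho(k)|^{m+1}$. By Lemma A.2(i), with an exponent slightly larger than $\vartheta$, its seminorm is $o_p(r\sqrt n)$. Lemma A.2(iii) now gives $V_n\to q^2\sigma_\alpha^2$ in probability. Since $r^2=\kappa^\nu$ and $p\to\infty$, both assertions follow.

For (i), $\ell\asymp n$, and $\kappa\|\Sigma\|$ is bounded by Lemma A.1(i). Thus $a_*(\psi)'\Sigma a_*(\psi)\ge c\,\psi'\Sigma_c\psi$. Let $v$ equal $1$ on the first $\lfloor n/2\rfloor$ coordinates, $-1$ on the next $\lfloor n/2\rfloor$, and $0$ elsewhere. By (A.2),
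$$v'\Sigma^{-1}v\le C\int_{-\pi}^\pi|\omega|^s\min(n^2,\omega^{-2})\,d\omega\le Cn^{1-s}.$$
Since $(v'\psi)^2\le(v'\Sigma^{-1}v)(\psi'\Sigma_c\psi)$, we get $V_n\ge c\,(n^{\vartheta/2-1}v'\psi)^2$.

The partial sums of $\psi$, divided by $n^{1-\vartheta/2}$, converge in finite-dimensional distributions to a nonzero multiple of the Hermite process $Z_m$ (Dobrushin and Major, 1979; Taqqu, 1979). So $n^{\vartheta/2-1}v'\psi$ converges to a nonzero multiple of $2Z_m(1/2)-Z_m(1)$. This is a nonzero element of the $m$th Wiener chaos, and such a variable is unbounded and has no atoms (Janson, 1997, Ch. 6). Every limit $V$ of $V_n$ is therefore positive and unbounded. Finally, $Ee^{-t^2V/2}$ is a normal characteristic function only when $V$ is constant. ∎

**Remark 4.1.** If $p=o(n^{1-s})$, then $\kappa\|\Sigma_c\|\to0$, and (4.4) reduces to the classical representation with linear term $X'\Pi\psi/(nq)$. In the range of Theorem 4.2(ii), the lower bound just proved for $\psi'\Sigma_c\psi$ shows that the classical term is of larger order than the estimation error. There the resolvent suppresses the frequencies below $1/\ell=(p/n)^{1/s}$. The critical dimension is the one at which this cutoff reaches the lowest frequency $1/n$ of the sample.

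Now let $p/n\to\kappa_0\in(0,1)$. Take $\{x_i\}$ independent of $\{\epsilon_i\}$, and let $\mathcal L$ be the space of square integrable functions of $\{(\epsilon_i,x_i):i\in\mathbb Z\}$. Shifting $h\in\mathcal L$ gives a stationary sequence $\{h_i\}$ with $h_0=h$. Its spectral measure $\mu_h$ is defined by $Eh_0h_k=\int e^{ik\omega}d\mu_h$. With the convention $f(0)=\infty$, define for $R>0$
$$\Phi(R)=\inf\Big\{E\rho_\alpha(\epsilon_0-Rx_0-h):\ h\in\mathcal L,\ \int f^{-1}d\mu_h\le\kappa_0R^2\Big\}. \tag{4.5}$$

**THEOREM 4.3.** *Assume (X), (E), and $p/n\to\kappa_0\in(0,1)$. Then $\Phi$ has a unique minimizer $R_*\in(0,\infty)$. Moreover, $|\hat\beta_n(\alpha)-\beta|\to R_*$ in probability, and*
$$n^{1/2}e_n'\{\hat\beta_n(\alpha)-\beta\}\Rightarrow N(0,R_*^2/\kappa_0).$$

**Proof.** We use the convex Gaussian min–max theorem (Gordon, 1988; Thrampoulidis, Oymak, and Hassibi, 2015). Let $Z\in\mathbb R^{n\times p}$, $g\in\mathbb R^n$, and $\zeta\in\mathbb R^p$ have independent standard normal entries. For compact sets $S,S'$ and continuous $\Psi$, put
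$$P_S=\min_{b\in S}\max_{u\in S'}\{u'Zb+\Psi(b,u)\},\qquad A_S=\min_{b\in S}\max_{u\in S'}\{|b|g'u+|u|\zeta'b+\Psi(b,u)\}.$$
The theorem states that $P(P_S<c)\le2P(A_S\le c)$ for all real $c$. If $S,S'$ are convex and $\Psi$ is convex–concave, then also $P(P_S>c)\le2P(A_S\ge c)$.

Apply this to (2.3), conditionally on the errors, with $X=\Sigma^{1/2}Z$ and $u=-\Sigma^{1/2}a$. For fixed $|b|=R$, the direction $-\zeta$ is optimal for every $a$. Hence, for rotation invariant $S$, $A_S/n$ is the minimum over the admissible radii of
$$\Phi_n(R)=n^{-1}\max_{a\in\mathcal A_n}\{a'(\epsilon-Rx)-R|\zeta|\,|\Sigma^{1/2}a|\},\qquad x=\Sigma^{1/2}g. \tag{4.6}$$
This function is convex. By Lemmas A.4 and A.5, it converges in probability at each $R>0$ to $\Phi(R)$, and $\Phi$ has a unique minimizer $R_*>0$.

Fix $0<\lambda<\min(1,R_*)$ and a number $c$ strictly between $\Phi(R_*)$ and $\min_\pm\Phi(R_*\pm\lambda)$. Let $S_1$ be the ball of radius $R_*+1$, and let $S_2=\{b\in S_1:\big||b|-R_*\big|\ge\lambda\}$. The convexity of $\Phi_n$ and the two comparison inequalities give $P_{S_1}\le nc<P_{S_2}$ with probability tending to one. On this event, convexity forces every minimizer of (2.3) to satisfy $\big||b|-R_*\big|<\lambda$. Spherical symmetry then gives the normal limit. ∎

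**Remark 4.2.** Suppose that $k$ slopes other than the first are known to be zero. Divide the error of the first estimated slope by the root mean square of those $k$ estimates. By spherical symmetry, conditionally on $\hat\beta_n(\alpha)\ne\beta$, this ratio has exactly Student's $t_k$ law. So under (X), confidence intervals with the rates above can be formed without estimating $G$, $m$, $\theta$, or $q$.

**Remark 4.3.** The proofs use the Gaussianity and the common autocovariance of the regressors. We make no claim about other designs, about the intercept, or about the case $m\theta\ge s$ when $p=o(n)$.

## 5. EXAMPLES

**Example 1. Fractional Gaussian noise.** Let $\{x_i\}$ and $\{\eta_i\}$ be fractional Gaussian noises with Hurst indices $H_x$ and $H_\eta$, and let $G$ have a continuous positive derivative. Then $s=2H_x-1$, $\theta=2-2H_\eta$, and $m=1$. Assumptions (X) and (M.1)–(M.3) hold when $H_x+H_\eta>3/2$. With $z_\alpha$ the standard normal quantile,
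$$\sigma_\alpha^2=G'(z_\alpha)^2c_\rho K_0.$$
For Gaussian errors this is free of $\alpha$. The coincidence of limit laws across quantiles noted by Mukherjee (2000, Remark 4.5) therefore survives above the critical dimension, as long as $p=o(n)$.

Take $H_x=H_\eta=0.9$, integrable errors, and a single relevant regressor. Its slope is estimated with an error of order $n^{-1/5}$, and the limit is not normal. Now add independent copies of the regressor series, all with coefficient zero. Up to order $n^{1/5}$ of them leave the rate unchanged. With $n^{3/5}$ of them, the error is asymptotically normal and of order $n^{-7/20}$. With $n/2$ of them, it is asymptotically normal and of order $n^{-1/2}$.

**Example 2. Errors of Hermite rank two.** Let $G(z)=z^2$ in (M.1), with $2\theta<s$. Then $m=2$, and the partial sums of the scores have a Rosenblatt limit. With $\phi$ the standard normal density, $J_2(u)=-2\sqrt u\,\phi(\sqrt u)$ and $F'(u)=\phi(\sqrt u)/\sqrt u$. For $n^{1-s}\ll p\ll n$ the slopes are nevertheless asymptotically normal, with $\sigma_\alpha^2=2u_\alpha^2c_\rho^2K_0$.

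## APPENDIX: LINEARIZATION AND VARIATIONAL RESULTS

Through Theorem A.1 we work under the assumptions of Theorem 4.1, although (A.2) and Lemma A.1 use only (X). By passing to subsequences, it suffices to treat two cases.

- **Case I:** $\kappa n^s$ is bounded, so that $\ell\asymp n$.
- **Case II:** $\kappa n^s\to\infty$, so that $\ell=\kappa^{-1/s}=o(n)$ and $r^2=\ell^{-\vartheta}$.

In both cases,
$$\kappa^{-1}\le\ell\le\kappa^{-1/s},\qquad \kappa^{1-(s-\vartheta)}\le r^2\le\kappa^{\vartheta}. \tag{A.1}$$

Let $T_n(g)$ be the Toeplitz matrix with symbol $g$, so that $\Sigma=T_n(f)$. Let $\mathfrak F_ng$ be the $n$th Fejér mean of $g$. For a stationary sequence $v$, we have $Ev'T_n(g)v=n\int\mathfrak F_ng\,d\mu_v$. We shall use
$$\Sigma^{-1}\le T_n(1/f),\qquad \mathfrak F_nf\le C\min(n^s,|\omega|^{-s}),\qquad \mathfrak F_n(1/f)\le C(|\omega|^s+n^{-s}). \tag{A.2}$$
The first inequality follows from $(u'v)^2\le u'T_n(f)u\cdot v'T_n(1/f)v$. The others follow from the bound $C\min\{n,(n\omega^2)^{-1}\}$ on the Fejér kernel. That bound also gives $\mathfrak F_nf\sim f$ and $\mathfrak F_n(1/f)\sim1/f$ when $\omega\to0$ and $n|\omega|\to\infty$.

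**LEMMA A.1.**

*(i) Suppose that $v$ is supported on an interval of length $L$, or that it sums to zero on each member of a partition into intervals of length at most $L$. Then $v'\Sigma v\le CL^s|v|^2$.*

*(ii) Let $A$ be a nonrandom matrix, $g$ a 1-Lipschitz function, and $x\sim N(0,\Sigma)$. Then*
$$E\sup_{|u|=1}|g(AXu)-Eg(Ax)|\le C\sqrt p\,\|A\Sigma^{1/2}\|.$$
*For $g=|\cdot|$, one may replace $Eg(Ax)$ by $(E|Ax|^2)^{1/2}$.*

**Proof.** (i) In the first case, use $|\hat v|^2\le L|v|^2$ for $|\omega|\le1/L$ and $f\le CL^s$ elsewhere. In the second, the partial sums $u$ of $v$ satisfy $|u|\le L|v|$ and $|\hat v(\omega)|\le|\omega||\hat u(\omega)|$. Now use $f\le CL^s\{1+(L\omega)^{-2}\}$.

(ii) We follow Schechtman (2006). For unit vectors $u,v$, the vectors $X(u+v)$ and $X(u-v)$ are independent. Given the first, $g(AXu)$ and $g(AXv)$ have the same law. By Gaussian concentration, their difference is sub-Gaussian with scale $C\|A\Sigma^{1/2}\||u-v|$. Dudley's entropy bound, together with $\operatorname{Var}g(Ax)\le\|A\Sigma^{1/2}\|^2$, gives both claims. ∎

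In Case II we approximate the resolvent by a local filter. For an even $w\in C_c^\infty(\mathbb R)$ with integral one and a stationary sequence $v$, put
$$w_j=\frac{w(j/\ell)}{\sum_kw(k/\ell)},\qquad h_i^\circ=\sum_jw_jv_{i+j},\qquad a_i^\circ=v_i-h_i^\circ,\qquad 1\le i\le n. \tag{A.3}$$
A bar over a vector denotes its sample mean.

**LEMMA A.2.** *Let $v$ be a centered stationary sequence and $a_*=a_*(v)$.*

*(i) If $|Ev_0v_j|\le D(1+|j|)^{-\gamma}$ with $0<\gamma<s$, then $E\|v\|_\kappa^2\le CDp\,\ell^{s-\gamma}$.*

*(ii) In Case II, let $Ev_0v_j\sim c_vj^{-\vartheta}$. For each $\lambda>0$, the function $w$ can be chosen so that $\bar a^\circ=o_p(r)$ and*
$$|\Pi a^\circ-a_*|^2+\kappa|\Sigma^{1/2}(\Pi a^\circ-a_*)|^2\le\Delta_n+o_p(nr^2),$$
*where $\Delta_n\ge0$ and $\limsup E\Delta_n/(nr^2)\le\lambda$.*

*(iii) In Case II, with $v_i=H_m(\eta_i)$, we have $\kappa a_*'\Sigma a_*/(nr^2)\to m!\,c_\rho^mK_0$ in probability.*

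**Proof.** (i) The variances of the sample means of $v$ give $\mu_v([-\omega,\omega])\le CD\omega^\gamma$. Since $\gamma<s$, it follows that
$$\int\min\{1,|L\omega|^{-s}\}\,d\mu_v\le CDL^{-\gamma},\qquad L\ge1.$$
In Case I, take $a=\Pi v$ in (4.2). Then use (A.2), $\mathbf 1'\Sigma\mathbf 1\le Cn^{1+s}$, and $E\bar v^2\le CDn^{-\gamma}$.

In Case II, take $a=\Pi a^\circ$ for any fixed $w$. The transfer function $W$ of the filter satisfies $|W(\omega)|\le C\min(1,|\ell\omega|^{-1})$ and $|1-W(\omega)|\le C\ell|\omega|$. By (A.2), $E\{|h^\circ|^2+\kappa a^{\circ\prime}\Sigma a^\circ\}\le CDn\ell^{-\gamma}$. Also,
$$E(\bar a^\circ)^2\le Cn^{-2}\int\min(\ell^2,\omega^{-2})\,d\mu_v\le CD(\ell/n)^2\ell^{-\gamma}. \tag{A.4}$$
Thus the centering term $\kappa(\bar a^\circ)^2\mathbf 1'\Sigma\mathbf 1$ has expectation at most $CDn\ell^{-\gamma}(\ell/n)^{2-s}$. This proves (i).

(ii) By completing squares, the minimum in (4.2) is at least
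$$2(\Pi v)'h^\circ-|h^\circ|^2-\kappa^{-1}h^{\circ\prime}\Sigma^{-1}h^\circ.$$
The left side of the claimed inequality is the excess of the objective in (4.2) at $\Pi a^\circ$ over this minimum. By (A.4) and $\bar v=o_p(r)$, the inequality therefore holds with
$$\Delta_n=\big|\kappa^{1/2}\Sigma^{1/2}a^\circ-\kappa^{-1/2}\Sigma^{-1/2}h^\circ\big|^2 .$$

Parseval's identity, applied to smooth test functions, shows that $\ell^\vartheta\mu_v(\cdot/\ell)$ converges vaguely to
$$\mu_\infty(dt)=\frac{c_v|t|^{\vartheta-1}\,dt}{2\Gamma(\vartheta)\cos(\pi\vartheta/2)}.$$
Put $\varphi(t)=c_f|t|^{-s}$ and $\chi=\varphi/(1+\varphi)$. Expand $\Delta_n$, apply (A.2), and substitute $\omega=t/\ell$. The integrands are bounded by $C\min(1,|t|^{-s})$ and converge locally uniformly off zero. The rescaled measures give mass at most $CT^\vartheta$ to $[-T,T]$. Hence
$$\limsup\frac{E\Delta_n}{nr^2}\le\int\frac{(1+\varphi)^2}{\varphi}(\hat w-\chi)^2\,d\mu_\infty. \tag{A.5}$$

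Because $\vartheta<s$, the function $\chi$ can be approximated in this weighted norm by an even $\chi_1\in C_c^\infty$ that equals one near zero. Smoothly truncate the inverse Fourier transform of $\chi_1$ and normalize its integral. This gives $w$ with $|\hat w-\chi_1|\le\lambda'\min(|t|,t^{-2})$, for any prescribed $\lambda'>0$. So the right side of (A.5) can be made at most $\lambda$.

(iii) Choose $w$ as in (ii). By (ii), (A.4), and the definition of $\Delta_n$, the quantity $\kappa a_*'\Sigma a_*$ differs from $a^{\circ\prime}h^\circ$ by at most $C(\|v\|_\kappa\Delta_n^{1/2}+\Delta_n)+o_p(nr^2)$. Moreover, $Ea^{\circ\prime}h^\circ/(nr^2)\to\int\hat w(1-\hat w)\,d\mu_\infty$. By (A.5) and the Cauchy–Schwarz inequality, this limit is within $C\sqrt\lambda$ of
$$\int\chi(1-\chi)\,d\mu_\infty=c_vK_0 .$$
Here we used $\int_0^\infty u^\nu(1+u)^{-2}du=\pi\nu/\sin(\pi\nu)$. Since $c_v=m!c_\rho^m$ and $\lambda$ is arbitrary, it remains to show that $\operatorname{Var}(a^{\circ\prime}h^\circ)=o(n^2r^4)$.

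Write $a^{\circ\prime}h^\circ=\sum A_{ij}v_iv_j$ with $A$ symmetric. The indices range over an interval of length $O(n)$, and $|A_{ij}|\le C\ell^{-1}I(|i-j|\le C\ell)$. Put $\varrho_{ij}=(1+|i-j|)^{-\theta}$. The diagram formula gives
$$\begin{aligned}|\operatorname{Cov}(v_iv_j,v_kv_l)|&\le C\sum_{a+b+c=m,\ a<m}(\varrho_{ij}\varrho_{kl})^a(\varrho_{ik}\varrho_{jl})^b(\varrho_{il}\varrho_{jk})^c\\&\le C\sum_{a<m}(\varrho_{ij}\varrho_{kl})^a\{(\varrho_{ik}\varrho_{jl})^{m-a}+(\varrho_{il}\varrho_{jk})^{m-a}\}.\end{aligned}$$
The variance is therefore at most $C\sum_{a<m}\sum_{i,l}\big(\sum_j|A_{ij}|\varrho_{ij}^a\varrho_{jl}^{m-a}\big)^2$. Since $m\theta<1$, the innermost sum is at most $C\ell^{-\vartheta}(1+|i-l|/\ell)^{-\theta}$. As $\ell=o(n)$, the total is $o(n^2\ell^{-2\vartheta})$. ∎

### Conditioning and partitions

By (M.1) we may write $\eta_i=\tau\xi_i+(1-\tau^2)^{1/2}Z_i$ with $0<\tau<1$. Here $\xi$ is a stationary standard Gaussian sequence and $Z$ is independent Gaussian white noise, both independent of $X$. Given $\xi$, the errors are independent with continuous distribution functions $F_i$, and $F_i(u)$ is Lipschitz in $\xi_i$, uniformly in $u$.

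By (M.2), on a compact neighborhood of $u_\alpha$ the density $F_i'$ has the following properties:

- it is bounded and Lipschitz in $\xi_i$;
- it is continuous in $u$, uniformly in $\xi_i$;
- it is bounded away from zero when $|\xi_i|\le2$.

Put $q_i=F_i'(u_\alpha)$, so that $Eq_i=q$, and let $Q=\operatorname{diag}(q_i)$.

In Case II, let $u_n=u_\alpha$. In Case I, let $u_n$ be the least solution of $\sum_iF_i(u_n)=n\alpha$, which tends to $u_\alpha$ by the ergodic theorem. Put $y_i=\alpha-F_i(u_n)$. Then
$$\|y\|_\kappa=O_p(r\sqrt n),\qquad \|y-\psi\|_\kappa=o_p(r\sqrt n). \tag{A.6}$$
Indeed, Lemma A.2(i) applies to $\psi$ with $\gamma=\vartheta$. It applies with some $\gamma>\vartheta$ to the uncorrelated sequence $I(\epsilon_i\le u_\alpha)-F_i(u_\alpha)$. Finally, up to a term not depending on $i$,
$$F_i(u_n)-F_i(u_\alpha)=\sum_{k\ge m}\frac{J_k(u_n)-J_k(u_\alpha)}{\sqrt{k!}}\;\frac{\tau^kH_k(\xi_i)}{\sqrt{k!}}.$$
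The first factors are bounded by $|F(u_n)-\alpha|^{1/2}=o_p(1)$. The second factors have covariances bounded by $C\tau^{2(k-m)}(1+|j|)^{-\vartheta}$, so their seminorms sum to $O_p(r\sqrt n)$. This proves (A.6).

Bisect $\{1,\dots,n\}$ repeatedly into nearly equal intervals, and let $B_j$ be the projection that averages over the intervals of level $j$. Two levels are singled out.

- The *coarse* level $J$ is $0$ in Case I. In Case II it satisfies $\ell/2<n2^{-J}\le\ell$.
- The *fine* level satisfies $K/2<n2^{-j}\le K$, where $K=\kappa^{-1/2}$. Its projection is denoted by $B$.

Let $\mathcal H$ be the span of the columns of $X$ and the indicators of the coarse intervals. By (A.1), $\dim\mathcal H\le3p$. Let $P_{\mathcal H}$ be the orthogonal projection on $\mathcal H$.

**LEMMA A.3.** *The randomly weighted empirical process satisfies*
$$S_n:=\sup_{\delta\in\mathcal H}\big|P_{\mathcal H}\big(I(\epsilon_i\le\delta_i)-F_i(\delta_i)\big)_{i\le n}\big|=O_p\big(\{p\log(1/\kappa)\}^{1/2}\big)=o_p(r\sqrt n).$$

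**Proof.** Condition on $X$ and $\xi$, and symmetrize with standard normal multipliers $g_i$. By Sauer's lemma, the logarithm of the number of sets $T=\{i:\epsilon_i\le\delta_i\}$, $\delta\in\mathcal H$, is at most $Cp\log(1/\kappa)$. For each $T$, the quantity $|P_{\mathcal H}(g_iI(i\in T))_{i\le n}|$ is a 1-Lipschitz function of $g$ with mean at most $(3p)^{1/2}$. The Gaussian maximal inequality gives the first bound, and (A.1) gives the second. ∎

From now on, $a_*=a_*(y)$, $h_*=\Pi y-a_*=\kappa\Sigma_ca_*$, and $b_*=X'a_*/(nq)$. Define
$$L(\delta)=\sum_i\{\rho_\alpha(\epsilon_i-u_n-\delta_i)-\rho_\alpha(\epsilon_i-u_n)\},\qquad \mathcal Q(b)=\frac{nq}2|b|^2-a_*'Xb-\frac{|h_*|^2}{2q}.$$

**THEOREM A.1.** *For every $M>0$,*
$$\inf\{L(b_0\mathbf 1+Xb)-\mathcal Q(b):\ b_0\in\mathbb R,\ |b|\le Mr\}\ge-o_p(nr^2). \tag{A.7}$$
*Moreover,*
$$L(\Pi Xb_*)\le\mathcal Q(b_*)+o_p(nr^2). \tag{A.8}$$

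**Proof.** We have $L(\delta)=-y'\delta+\sum_iD_i(\delta_i)+\mathcal E(\delta)$, where
$$D_i(u)=\int_0^u\{F_i(u_n+v)-F_i(u_n)\}dv,\qquad \mathcal E(\delta)=\sum_i\int_0^{\delta_i}\{I(\epsilon_i\le u_n+v)-F_i(u_n+v)\}dv.$$
Both $L$ and $\mathcal E$ are 1-Lipschitz in the $\ell^1$ norm. On $\mathcal H$, the function $\mathcal E$ is also $S_n$-Lipschitz in the Euclidean norm.

Call a vector *negligible* if its norm is $o_p(r\sqrt n)$. All estimates below are uniform in $b_0$ and $|b|\le Mr$, and are asserted on events whose probability tends to one.

Put $t=1/\log(1/\kappa)$, so that $r=o(t)$. Let $[v]$ denote coordinatewise truncation of $v$ to $[-t,t]$. Suppose that $g$ is Lipschitz, and that weights $|c_i|\le C/l$ are supported on an interval of length at most $Cl$, with $l\ge K/4$. The covariance matrix of $\xi$ on that interval has norm $O(l^{1-\theta})$. Gaussian concentration therefore gives, for every $N$,
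$$P\Big(\Big|\sum_ic_i\{g(\xi_i)-Eg(\xi_i)\}\Big|>t\Big)\le2e^{-ct^2l^\theta}\le C_Nl^{-N}. \tag{A.9}$$

*Step 1: splitting the score.* We write $y=a+h$, with $a$ and $h$ depending only on $\xi$, so that
$$\mathbf 1'a=0,\qquad |h|=O_p(r\sqrt n),\qquad (I-B)h\ \text{ and }\ h-[h]\ \text{ are negligible}. \tag{A.10}$$

In Case I, $\bar y=0$, and we take $(a,h)=(a_*,h_*)$. Lemma A.1(i) gives
$$|(I-B_j)h_*|\le C\{\kappa(n2^{-j})^s\}^{1/2}\|y\|_\kappa.$$
At the fine level this is $o_p(r\sqrt n)$. For fixed $j$, the entries of $B_jh_*$ are uniformly $O_p(r)$, and hence smaller than $t$. So $|h_*-[h_*]|\le C2^{-js/2}\|y\|_\kappa$. Since $j$ is arbitrary, (A.10) follows.

In Case II, apply Lemma A.2(ii) to $v=y$, whose covariances at nonzero lags equal those of $\psi$. Take $a=\Pi a^\circ$ and $h=h^\circ+\bar a^\circ\mathbf 1$. Both have bounded entries. Since $|h_{i+1}-h_i|\le C/\ell$, we have $|(I-B)h|^2\le CnK^2/\ell^2\le Cn\kappa=o(nr^2)$. The vector $h-[h]$ is negligible by (A.9) and $\bar a^\circ=o_p(r)$.

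In Case II, $|h-h_*|$ and $n^{-1/2}|X'(a-a_*)|$ are $O_p(\Delta_n^{1/2})+o_p(r\sqrt n)$, where the $O_p$ bound does not depend on $w$. The tolerance $\lambda$ in Lemma A.2(ii) is arbitrary, and neither (A.7) nor (A.8) involves $w$. We may therefore interchange $(a,h)$ and $(a_*,h_*)$ in these two norms, letting $\lambda\to0$ after $n\to\infty$.

*Step 2: a comparison vector.* Put
$$z=(I-B)Xb,\qquad \tilde h=[Bh],\qquad d=\tilde h/q+[z].$$
Then $h-\tilde h$ is negligible and $|d_i|\le Ct$.

By Lemma A.1(i), $\sqrt p\,\|(I-B)\Sigma^{1/2}\|\le C(pK^s)^{1/2}=o(\sqrt n)$. The same lemma shows that, given $\xi$, $E|Bx|^2+E|BQx|^2\le CnK^{s-1}=o(n)$. Apply Lemma A.1(ii) with $g=|\cdot|$ and $A$ equal in turn to $I-B$, $Q^{1/2}(I-B)$, and $BQ(I-B)$. This gives
$$|z|=O_p(r\sqrt n),\qquad z'Qz=nq|b|^2+o_p(nr^2),\qquad BQz\ \text{is negligible}.$$
Apply it once more with $A=I-B$ and $g$ the distance to the cube $[-T,T]^n$, where $T=t/(Mr)\to\infty$. The coordinates of $(I-B)x$ are normal with variance at most four, so $z-[z]$ is negligible.

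By (A.9), the fine-interval averages of $q_i-q$ exceed $t$ in absolute value on only $O_p(n\kappa)$ coordinates. As $\tilde h$ is bounded and constant on fine intervals, $BQ\tilde h/q-h$ is negligible.

The vector $k_0=(I-B)Q\tilde h/q$ depends only on $\xi$, and $E(|X'k_0|^2\mid\xi)\le CpK^s|k_0|^2$. Hence $k_0'z=k_0'Xb=o_p(nr^2)$. Put $k=k_0+(I-B)Qz$. We have shown that $Qd-h-k$ is negligible, that $Bk=0$, and that
$$k'z=nq|b|^2+o_p(nr^2),\qquad d'Qd=|h|^2/q+nq|b|^2+o_p(nr^2). \tag{A.11}$$
The second relation uses $h'z=o_p(nr^2)$ and $h'k=o_p(nr^2)$, which follow from (A.10).

Uniformly in $i$, $D_i'(d_i)=\{q_i+o_p(1)\}d_i$ and $D_i(d_i)=\{q_i+o_p(1)\}d_i^2/2$. Consequently
$$g:=(D_i'(d_i))_{i\le n}-h-k\quad\text{is negligible}. \tag{A.12}$$

*Step 3: a stopping-time partition.* The Euclidean norm of $\delta=b_0\mathbf 1+Xb$ is not controlled by $|b|\sqrt n$, so (A.12) does not yet bound $g'\delta$. We use a construction of Calderón–Zygmund type.

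For an interval $T$, put
$$\mathrm{KS}_T=\sup_u\Big||T|^{-1}\sum_{i\in T}\{I(\epsilon_i\le u)-F_i(u)\}\Big|.$$
By conditional symmetrization and the maximal inequality for partial sums, $|T|^{1/2}\mathrm{KS}_T$ has uniformly sub-Gaussian tails. Call an interval of level at most $J$ *good* if all of the following hold:

- $\mathrm{KS}_T\le t$;
- at least half of its indices have $|\xi_i|\le2$;
- in Case II, the average of $h^\circ$ over $T$ lies in $[-t,t]$.

By (A.9), an interval fails to be good with probability at most $C_N|T|^{-N}$. For the second requirement, apply (A.9) to a Lipschitz function lying between the indicators of $[-1,1]$ and $[-2,2]$.

Start from $\{1,\dots,n\}$, which is good with probability tending to one. Split an interval whenever its level is below $J$ and both halves are good. The resulting *cells* are all good. Call a cell *large* if its level is below $J$; there are none in Case I. The total length $n_j$ of the large cells of level $j$ satisfies $En_j\le C_Nn(n2^{-j})^{-N}$.

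Let $\tilde\delta$ be $\delta$ with its entries on each large cell replaced by their average. Lemma A.1 gives $E\|(I-B_j)X\|\le\sqrt n+C\{p(n2^{-j})^s\}^{1/2}$, and the cells are independent of $X$. Taking $N$ large, we get
$$|\delta-\tilde\delta|_1\le Mr\sum_{j<J}n_j^{1/2}\|(I-B_j)X\|=O_p(nr/\ell)=o_p(nr^2),\qquad \sum_{j<J}n_j=o_p(nr^2). \tag{A.13}$$
Let $\mu=B_J\tilde\delta$ be the vector of cell averages. Since $\kappa\ell^s\le1$,
$$|\tilde\delta-\mu|\le|\delta-B_J\delta|=O_p(r\sqrt n). \tag{A.14}$$

*Step 4: the lower bound.* Put $\Lambda(u)=\min(u^2,|u|)$ and $\mathcal R=\sum_{i:|\xi_i|\le2}\Lambda(\tilde\delta_i-d_i)$. Convexity and the lower bound on $F_i'$ give
$$\sum_iD_i(\tilde\delta_i)\ge\sum_i\{D_i(d_i)+D_i'(d_i)(\tilde\delta_i-d_i)\}+c\mathcal R.$$
By (A.12) and (A.13), it follows that
$$L(\delta)\ge-a'Xb-\tfrac12d'Qd+k'\tilde\delta+g'\tilde\delta+\mathcal E(\tilde\delta)+c\mathcal R-o_p(nr^2). \tag{A.15}$$

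The vector $(I-B)\tilde\delta$ equals $z$ off the large cells and vanishes on them. The restriction of $z$ to the large cells is negligible, by (A.13) and the negligibility of $z-[z]$. So $k'\tilde\delta=k'z+o_p(nr^2)$. By (A.11), the first three terms on the right of (A.15) sum to
$$\frac{nq}2|b|^2-a'Xb-\frac{|h|^2}{2q}+o_p(nr^2).$$

To bound $\mathcal E(\tilde\delta)$, pass from $\tilde\delta$ to $\delta$, then to $B_J\delta$, and then to $\mu$. By (A.13), Lemma A.3, and (A.14), each change costs $o_p(nr^2)$. Likewise $g'\tilde\delta=g'\mu+o_p(nr^2)$. Hence
$$|g'\tilde\delta|+|\mathcal E(\tilde\delta)|\le\sum_i\pi_i|\mu_i|+o_p(nr^2),$$
where, on a cell $T$, $\pi_i$ is $\mathrm{KS}_T$ plus the absolute value of the average of $g$ over $T$.

The vector $\pi$ is negligible. This follows from (A.12), (A.13), and the fact that $\sum|T|\mathrm{KS}_T^2$ over the coarse intervals is $O_p(p)$. Also $\max_i\pi_i\le Ct$. Indeed, $|D_i'(d_i)|\le Ct$, the cell averages of $k$ vanish, and those of $h$ are at most $2t$ in absolute value.

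Now $\Lambda(u+v)\le4\Lambda(u)+4v^2$, and half of the indices of each cell have $|\xi_i|\le2$. With (A.14), this gives $\sum_i\Lambda(\mu_i)\le C\mathcal R+O_p(nr^2)$. Therefore
$$\sum_i\pi_i|\mu_i|\le|\pi|\Big\{\sum_i\Lambda(\mu_i)\Big\}^{1/2}+Ct\sum_i\Lambda(\mu_i)=o_p(1)(\mathcal R+nr^2).$$
The term $c\mathcal R$ in (A.15) absorbs the multiple of $\mathcal R$. This proves (A.7).

*Step 5: the upper bound.* Condition on $\xi$ and put $\sigma^2=a_*'\Sigma a_*$. If $\sigma=0$, then $b_*=0$ and $h_*=0$, and (A.8) is trivial. Otherwise $\zeta=X'a_*/\sigma$ is standard normal in $\mathbb R^p$, and
$$\Pi X=\sigma^{-1}\Sigma_ca_*\zeta'+X^\perp,$$
with $X^\perp$ independent of $\zeta$. Let $\zeta_0$ be a further independent standard normal variable. Then $\tilde x=X^\perp\zeta/|\zeta|+\zeta_0\Sigma_ca_*/\sigma$ has law $N(0,\Sigma_c)$, and
$$\delta_*:=\Pi Xb_*=\frac{|\zeta|^2-\zeta_0|\zeta|}{p}\,\frac{h_*}q+|b_*|\,\tilde x .$$
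The first fraction is $1+O_p(p^{-1/2})$, and $|h_*|^2/p\le Cn^{s-1}\|y\|_\kappa^2$. Also $|B\tilde x|=o_p(\sqrt n)$ and $|b_*|=O_p(r)$. Thus $B\delta_*-h_*/q$ is negligible, while $(I-B)\delta_*$ is the vector $z$ at $b=b_*$.

In the sense of Step 1, $\delta_*-d$ is therefore negligible, with $d$ evaluated at $b_*$. Since $|D_i'(u)|\le C|u|$ for all $u$, we obtain $\sum_iD_i(\delta_{*i})=d'Qd/2+o_p(nr^2)$. Furthermore,
$$y'\delta_*=a_*'Xb_*+h_*'\delta_*=a_*'Xb_*+|h_*|^2/q+o_p(nr^2),$$
and $|\mathcal E(\delta_*)|\le S_n|\delta_*|=o_p(nr^2)$. Together with (A.11), these relations prove (A.8). ∎

### The stationary variational problem

For the rest of the Appendix, assume the conditions of Theorem 4.3. The sequence $\{(\epsilon_i,x_i)\}$ is ergodic because $\{x_i\}$ is mixing. For $a\in\mathcal L$, put
$$N(a)^2=\int f\,d\mu_a,\qquad \Theta(a)=Eax_0+\sqrt{\kappa_0}\,N(a),\qquad \mathcal A=\{a:\alpha-1\le a\le\alpha,\ N(a)<\infty\}.$$
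We have $N(a)\ge c\|a\|$, and $N(a)<\infty$ implies $Ea=0$. Since $|1-e^{ik\omega}|^2f(\omega)$ is bounded, $N(v_0-v_{-k})\le C_k\|v\|$ for $v\in\mathcal L$.

By the spectral theorem, $N(a)=\sup\{Eah:\int f^{-1}d\mu_h\le1\}$, so $N$ is weakly lower semicontinuous. Write $\rho_\alpha(u)=\max_{\alpha-1\le a\le\alpha}au$ in (4.5). The set $\{a\in\mathcal L:\alpha-1\le a\le\alpha\}$ is weakly compact, and $a\mapsto Ea\epsilon_0$ is weakly continuous on it. The minimax theorem gives
$$\Phi(R)=\sup_{a\in\mathcal A}\{Ea\epsilon_0-R\,\Theta(a)\},\qquad R>0. \tag{A.16}$$
We use this formula to define $\Phi(0)$.

**LEMMA A.4.** *The function $\Phi$ has a unique minimizer on $[0,\infty)$, and it is positive.*

**Proof.** *Step 1: a dual solution.* Let $v$ be a finite linear filter of $x$ with transfer function $W$, and let $a=v_0-v_{-1}$. Put $\chi=(1-e^{-i\omega})Wf$. Then $Eax_0=(2\pi)^{-1}\int\chi$ and $N(a)^2=(2\pi)^{-1}\int|\chi|^2$.

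The function $(1-e^{-i\omega})f$ is bounded and almost everywhere nonzero. So $W$ can be chosen to make $\chi$ arbitrarily close to $-1$ in $L^2$. Then $\Theta(a)$ is close to $\sqrt{\kappa_0}-1<0$. Truncating $v$ and rescaling gives $a^S\in\mathcal A$, depending only on $x$, with $\Theta(a^S)<0$.

By weak compactness, $Ea\epsilon_0$ attains its maximum over $\{a\in\mathcal A:\Theta(a)\le0\}$ at some $a^*$. Since $a^S$ is strictly feasible, Lagrange duality applies. Thus $\Phi$ attains its minimum, this minimum equals $Ea^*\epsilon_0$, and $a^*$ attains the supremum in (A.16) at every minimizer $R$.

Take $v=\operatorname{sign}(\epsilon_0-\epsilon_1)$. For small $\lambda>0$, the element $a^S/2+\lambda(v_0-v_{-1})$ is feasible and has value $\lambda E|\epsilon_0-\epsilon_1|>0$. Hence $a^*\ne0$, and
$$Ea^*x_0\le-\sqrt{\kappa_0}\,N(a^*)<0. \tag{A.17}$$

*Step 2: zero is not a minimizer.* Suppose that it is. Then $a^*$ maximizes $Ea\epsilon_0$ over all of $\mathcal A$. For $k\ne0$ and $\lambda>0$, let $v$ be the indicator of
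$$\{a_0^*\le\alpha-\lambda,\ a_k^*\ge\alpha-1+\lambda,\ \epsilon_0>\epsilon_k\}.$$
Then $a^*+\lambda(v_0-v_{-k})\in\mathcal A$, and its value exceeds that of $a^*$ by $\lambda Ev(\epsilon_0-\epsilon_k)$. So $v=0$ almost surely.

By ergodicity, the essential supremum of $\epsilon_0$ on $\{a^*<\alpha\}$ is therefore at most its essential infimum on $\{a^*>\alpha-1\}$. Since $F$ is continuous, $a^*$ is a function of $\epsilon_0$. This contradicts (A.17).

*Step 3: $a^*$ lies in $(\alpha-1,\alpha)$ with positive probability.* Fix a minimizer $R>0$. Let $\tilde x$ be an independent copy of $x$, and put $x^t=x\cos t+\tilde x\sin t$. Let $a^t$ be $a^*$ evaluated at $(\epsilon,x^t)$.

Conditional expectation given $(\epsilon,x^t)$ commutes with the shift, so it does not increase $N$. Hence $a^t$ maximizes $Ea(\epsilon_0-Rx_0^t)-R\sqrt{\kappa_0}N(a)$ on the enlarged probability space as well. Add the first-order inequalities for $a^t$ and $a^u$, each in the direction of the other. Since $N(a^t)=N(a^u)=N(a^*)$, we get
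$$\frac{\sqrt{\kappa_0}}{N(a^*)}N(a^u-a^t)^2\le-E(a^u-a^t)(x_0^u-x_0^t)\le|u-t|\,\|a^u-a^t\|.$$
Thus $\|a^u-a^t\|\le C|u-t|$.

Suppose that $a^*$ takes only the values $\alpha-1$ and $\alpha$. Then $P(a^u\ne a^t)\le C^2|u-t|^2$. Summing over finer and finer partitions of $[0,\pi/2]$ gives $a^0=a^{\pi/2}$ almost surely. But $a^{\pi/2}$ is independent of $x$, which again contradicts (A.17).

*Step 4: uniqueness.* By Step 3 and recurrence, there are $\lambda>0$ and $k\ge1$ such that the event
$$T=\{a_0^*,a_k^*\in[\alpha-1+\lambda,\alpha-\lambda]\}$$
has positive probability. Put $v=I_T\operatorname{sign}(\epsilon_0-\epsilon_k)$ and $d=v_0-v_{-k}$. Then $a^*+td\in\mathcal A$ for $|t|\le\lambda/2$. Because $N(a^*)>0$, the function $t\mapsto\Theta(a^*+td)$ is differentiable at zero. Every minimizer $R$ therefore satisfies
$$E\,I_T|\epsilon_0-\epsilon_k|=R\,\frac{d}{dt}\Theta(a^*+td)\Big|_{t=0}.$$
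The left side is positive by (E), so this equation determines $R$. ∎

**LEMMA A.5.** *For each $R>0$, the function in (4.6) satisfies $\Phi_n(R)\to\Phi(R)$ in probability.*

**Proof.** We identify $v\in\mathcal L$ with the vector $(v_1,\dots,v_n)'$. For a continuous even symbol $g$,
$$n^{-1}v'T_n(g)v\to\int g\,d\mu_v\quad\text{in probability}. \tag{A.18}$$
For trigonometric polynomials this is the ergodic theorem. The general case follows by uniform approximation. Also $|\zeta|^2/n\to\kappa_0$ in probability.

For the upper bound, take $h$ with $\int f^{-1}d\mu_h<\kappa_0R^2$. By scaling, such $h$ suffice in (4.5). The function $1/f$ is continuous, so (A.2) and (A.18) give $|\Sigma^{-1/2}h|\le R|\zeta|$ with probability tending to one. On that event $a'h\le R|\zeta||\Sigma^{1/2}a|$ for every $a$, and hence
$$\Phi_n(R)\le n^{-1}\sum_i\rho_\alpha(\epsilon_i-Rx_i-h_i)\to E\rho_\alpha(\epsilon_0-Rx_0-h).$$

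For the lower bound, take $a\in\mathcal A$ and apply (A.18) to $\min(f,T)$. The remaining part $n^{-1}a'T_n((f-T)_+)a$ is nonnegative. By (A.2) and dominated convergence, its expectation tends to $\int(f-T)_+d\mu_a$, which is small for large $T$. Thus $n^{-1}a'\Sigma a\to N(a)^2$ in probability.

Dominated convergence also gives
$$n^sE\bar a^2\le C\int n^s\min\{1,(n\omega)^{-2}\}\,d\mu_a\to0,$$
since the integrand is at most $|\omega|^{-s}$. Hence $|\Sigma^{1/2}(a-\Pi a)|=o_p(\sqrt n)$. For each $\lambda\in(0,1)$, the vector $(1-\lambda)\Pi a$ belongs to $\mathcal A_n$ with probability tending to one. Substituting it in (4.6) yields
$$\Phi_n(R)\ge(1-\lambda)\{Ea\epsilon_0-R\,\Theta(a)\}-o_p(1).$$
Letting $\lambda\to0$ and using (A.16) completes the proof. ∎
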